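# A Sharp Angle Condition for Solution Existence in Infinite Quadratic Programming without Coercivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a bounded, positive semi-definite quadratic form on a separable real Hilbert space under bounded linear equality constraints. The existence theorem of Schochetman, Smith and Tsui requires the cost operator to be coercive on the orthogonal complement of its kernel. We replace this by a weaker, geometric requirement. Let $S$ be the sum of the kernels of the cost and constraint operators. We prove that every feasible right-hand side admits an optimal solution if (1) $S$ is closed, and (2) the sum of the cosines of the non-zero principal angles between $S$ and the spectral subspace of the cost operator for $[0,t]$ has upper limit less than $1/\sqrt2$ as $t\downarrow0$. Condition (1) is necessary, and the sum in (2) is eventually zero under the earlier hypotheses. The theorem fails at the value $1/\sqrt2$. It also fails, for every positive threshold, if the sum is replaced by an $\ell^p$ norm with $p>1$. For infinite horizon staircase problems, we deduce a condition on the undiscounted data that gives existence under every positive non-increasing discount sequence. Finally, for a scalar production planning problem with bounded non-negative costs, we determine exactly when every square-summable demand admits a square-summable optimal plan.

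## 1 INTRODUCTION

This paper concerns the problem

$$\min\ \langle x,Qx\rangle\quad\text{subject to}\quad Ax=b,\ \ x\in H. \tag{$\mathcal Q$}$$

Here $H$ and $M$ are separable real Hilbert spaces, $A:H\to M$ is bounded and linear, and $Q\ne0$ is a bounded, self-adjoint, positive semi-definite operator on $H$. Put
$$K=\ker Q,\qquad L=K^\perp,\qquad N=\ker A,\qquad S=K+N.$$
We write $E_X$ for the orthogonal projection onto a closed subspace $X$. We call $(\mathcal Q)$ *solvable* if it has an optimal solution for every $b$ in the range of $A$.

Schochetman, Smith and Tsui (1997, Theorem 2.2) proved that $(\mathcal Q)$ is solvable if $Q|L$ is coercive and $A|K$ has closed range. In their 2001 paper, the second hypothesis is relaxed to the closedness of $S$. When $Q|L$ is coercive, that condition is necessary and sufficient (Corach, Maestripieri and Stojanoff, 2001, Theorem 6.2). What remains is the case in which the spectrum of $Q$ accumulates at zero, as it does for discounted costs.

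In general, solvability is equivalent to *compatibility* of the pair $(Q,N)$, that is, to $H=N+Q^{-1}(N^\perp)$. This equivalence and many reformulations are due to Corach, Maestripieri and Stojanoff (2001, 2002, 2006). Compatibility says that the optimality equations can always be solved, so one still needs conditions which force it. It holds if $E_NQE_N$ has closed range, or if $E_N$ commutes with $Q$. For diagonal costs, Antezana, Corach, Ruiz and Stojanoff (2005), extending Stewart (1989), obtain bounds uniform in the weights when the angles between $N$ and *all* coordinate subspaces are bounded away from zero. Each of these three conditions fails for the simple discounted regulator in section 4.

Our condition compares $S$ with the spectral subspaces $K_t$ of $Q$ for the intervals $[0,t]$. When $S$ is closed, define
$$\nu(t)=\|E_{K_t}E_S-E_{K_t\cap S}\|_1\in[0,\infty],\qquad t>0,$$
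where $\|\cdot\|_1$ is the trace norm. When finite, $\nu(t)$ is the sum of the cosines of the non-zero principal angles between $S$ and $K_t$. Our main result is that
$$S\ \text{closed}\quad\text{and}\quad\limsup_{t\downarrow0}\nu(t)<\frac1{\sqrt2}\qquad\Longrightarrow\qquad(\mathcal Q)\ \text{is solvable}.$$
If $Q|L$ is coercive, then $\nu(t)=0$ for small $t$, so the existence theorems for that case follow. The new condition places no restriction on how fast the spectrum approaches zero, and $Q$ may be compact. We do not claim that it is necessary for the given inner product. It is necessary after a suitable equivalent renorming.

Section 2 proves the main theorem, together with a bound on the solution. It also shows that the threshold and the bound are best possible, and that no other Schatten norm can be used. Section 3 treats discounted staircase problems. Section 4 treats scalar regulators, and there we correct and complete the production planning result of the 1997 paper. The Appendix contains the inequality for triangular operators on which the main proof rests.

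## 2 EXISTENCE OF OPTIMAL SOLUTIONS

For closed subspaces $X,Y$, let $\Theta(X,Y)=E_YE_X-E_{X\cap Y}$. This operator vanishes on $X^\perp$ and on $X\cap Y$, and it equals $E_Y$ on $X\ominus(X\cap Y)$. Also,
$$\Theta(X,Y)\xi=(I-E_{X\cap Y})E_Y\xi,\qquad \xi\in X. \tag{2.1}$$
In this notation, $\nu(t)=\|\Theta(S,K_t)\|_1$.

A feasible $x$ is optimal for $(\mathcal Q)$ if and only if $Qx\perp N$. The following consequence is due to Corach, Maestripieri and Stojanoff (2001, 2002). We include the short proof.

**LEMMA 2.1.** If $(\mathcal Q)$ is solvable, then there is a bounded projection $R$ with kernel $N$ such that $Rz$ is optimal for $b=Az$, for all $z\in H$. Moreover, $S$ is closed.

**PROOF.** The subspace $Z=\{x:Qx\perp N\}$ is closed, and solvability means that $H=N+Z$. Hence $H$ is the algebraic direct sum of the closed subspaces $N$ and $Z\ominus(Z\cap N)$. The projection $R$ onto the second along the first is bounded, by the closed graph theorem. The solution $Rz$ has cost zero exactly when $z+N$ meets $K$. Thus $S=\ker(QR)$. ∎

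The main estimate concerns costs with finite spectrum. It depends neither on the number of eigenvalues nor on their sizes.

**LEMMA 2.2.** Let $X$ and $H=M_0\supseteq M_1\supseteq\dots\supseteq M_n=0$ be closed subspaces such that
$$\|\Theta(X,M_k)\|_1\le\nu<1/\sqrt2,\qquad 1\le k<n.$$
Let $H_j=M_{j-1}\ominus M_j$ and $W=\sum_jd_jE_{H_j}$, where $d_1\ge\dots\ge d_n>0$. Then the projection $\Pi$ onto $X$ which is orthogonal for the inner product $\langle\cdot,W\cdot\rangle$ satisfies
$$\|\Pi\|\le\frac1{1-2\nu^2}$$
in the original norm of $H$.

**PROOF.** Put $V_j=(X\cap M_{j-1})\ominus(X\cap M_j)$, so that $X=\bigoplus_jV_j$. The inclusion $G:X\to H$ has blocks $G_{ij}=E_{H_i}|V_j$, and these vanish for $i<j$. The corner $(G_{ij})_{i>k\ge j}$ is the restriction of $E_{M_k}$ to $X\ominus(X\cap M_k)$. Its trace norm is therefore at most $\nu$.

Let $\pi$ be a partition of $\{1,\dots,n\}$ into intervals. Obtain $G_\pi$ from $G$ by keeping only the blocks $G_{ij}$ with $i$ and $j$ in the same interval. Then $T=G-G_\pi$ is strictly lower triangular for the coarser decompositions given by $\pi$. Its corners for these decompositions are corners of $G$.

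Let $v\in X$ have components $v^l$ in the coarser decomposition. The vectors $G_\pi v^l$ are mutually orthogonal, $G_\pi v^l\perp Tv^l$, and $G$ is an isometry. Hence
$$\|G_\pi v\|^2=\|v\|^2-\sum_l\|Tv^l\|^2.$$
In particular, $\|G_\pi\|\le1$. By Theorem A.1 of the Appendix,
$$\begin{aligned}
\langle v,G_\pi v\rangle&=\tfrac12\big(\|v\|^2+\|G_\pi v\|^2-\|Tv\|^2\big)\\
&=\|v\|^2-\tfrac12\Big(\|Tv\|^2+\sum_l\|Tv^l\|^2\Big)\ \ge\ (1-2\nu^2)\|v\|^2.
\end{aligned} \tag{2.2}$$

Now choose $\pi$ at random by separating $k$ from $k+1$ with probability $1-d_{k+1}/d_k$, independently for each $k$. Indices $i\ge j$ then lie in the same interval with probability $d_i/d_j$. The expectation $\widetilde G$ of $G_\pi$ thus has blocks $(d_i/d_j)G_{ij}$. In other words,
$$\widetilde Gv=W\sum_jd_j^{-1}E_{V_j}v\in W(X).$$
Being an average of the $G_\pi$, the operator $\widetilde G$ is a contraction and satisfies the lower bound in (2.2).

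Finally, let $z\in H$ and $v=\Pi z$. Then $z-v\perp W(X)$, so that
$$(1-2\nu^2)\|v\|^2\le\langle v,\widetilde Gv\rangle=\langle z,\widetilde Gv\rangle\le\|z\|\,\|v\|.\qquad∎$$

**REMARK.** The idea of removing weights by a convex combination is familiar from Ben-Tal and Teboulle (1990). They average solutions over subsets of coordinates. Here the averaging is applied to the optimality equations, and involves only one chain of subspaces.

The next lemma is a Woodbury-type argument. It lets us disregard the spectrum away from zero.

**LEMMA 2.3.** Let $X$ be a closed subspace, and let $Q_0$ and $B$ be bounded, self-adjoint and positive semi-definite. Suppose that a bounded operator $\Pi:H\to X$ satisfies $E_XQ_0(I-\Pi)=0$. Then for each $z\in H$ there exists $x\in z+X$ with $(Q_0+Q_0BQ_0)x\perp X$.

**PROOF.** The hypothesis gives $\langle Q_0\Pi y,y'\rangle=\langle Q_0\Pi y,\Pi y'\rangle$ for all $y,y'$. Thus $Q_0\Pi$ is self-adjoint and positive semi-definite, and $I+B^{1/2}Q_0\Pi B^{1/2}$ is invertible. For bounded $U,V$, the operator $I+UV$ is invertible exactly when $I+VU$ is. Hence $I+\Pi BQ_0$ is invertible. Define $x$ by
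$$x+\Pi BQ_0x=(I-\Pi)z.$$
Then $x\in z+X$. Applying $E_XQ_0$ and using $E_XQ_0\Pi=E_XQ_0$, we obtain $E_X(Q_0+Q_0BQ_0)x=0$. ∎

We can now prove the main result.

**THEOREM 2.4.** Suppose that $S=K+N$ is closed.

(i) If $\limsup_{t\downarrow0}\nu(t)<1/\sqrt2$, then $(\mathcal Q)$ has an optimal solution for every $b$ in the range of $A$.

(ii) If $\nu(t)\le\nu<1/\sqrt2$ for all $t>0$, then for each feasible $z$ there is an optimal $x^*$ with
$$\|E_L(x^*-z)\|\le\frac{\|z\|}{1-2\nu^2}.$$

**PROOF.** Choose $t_0>0$ and $\nu<1/\sqrt2$ such that $\nu(t)\le\nu$ on $(0,t_0]$. By the functional calculus, define
$$Q_0=\min(Q,t_0),\qquad B=t_0^{-2}\max(Q-t_0,0).$$
Then $Q=Q_0+Q_0BQ_0$.

For each $n$, apply Lemma 2.2 with
$$X=S,\qquad M_k=K_{(n-k)t_0/n}\quad(1\le k<n),\qquad d_j=(n-j+1)t_0/n.$$
The resulting operators $W_n$ and $\Pi_n:H\to S$ satisfy
$$\|W_n-Q_0\|\le t_0/n,\qquad\|\Pi_n\|\le(1-2\nu^2)^{-1},\qquad E_SW_n(I-\Pi_n)=0.$$
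A subsequence of $\{\Pi_n\}$ converges in the weak operator topology to some $\Pi:H\to S$. This limit obeys the same norm bound, and $E_SQ_0(I-\Pi)=0$.

Let $Az=b$. By Lemma 2.3, there is $x\in z+S$ with $Qx\perp S$. Write $x=z+\eta+\zeta$ with $\eta\in K$ and $\zeta\in N$. Then $x^*=x-\eta$ is feasible, and $Qx^*=Qx\perp N$. This proves (i).

For (ii), take $t_0=\|Q\|$. Then $Q_0=Q$, and we may take $x=z-\Pi z$. It follows that $E_L(x^*-z)=-E_L\Pi z$. ∎

**COROLLARY** (Schochetman, Smith and Tsui, 1997, 2001). If $Q|L$ is coercive, and either $S$ is closed or $A|K$ has closed range, then $(\mathcal Q)$ is solvable.

**PROOF.** If $A(K)$ is closed, then so is $S=A^{-1}(A(K))$. Coercivity gives $K_t=K\subseteq S$, and hence $\nu(t)=0$, for small $t$. ∎

Solvability is unaffected when the inner product of $H$ is replaced by an equivalent one and the objective function is kept fixed. The operator representing the objective does change, and so does $\nu$. With this freedom, Theorem 2.4 has a converse.

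**PROPOSITION 2.5.** Problem $(\mathcal Q)$ is solvable if and only if $S$ is closed and $\limsup_{t\downarrow0}\nu(t)<1/\sqrt2$ for some equivalent inner product on $H$.

**PROOF.** Sufficiency is Theorem 2.4. For necessity, take $R$ from Lemma 2.1 and use the inner product
$$\langle Rx,Ry\rangle+\langle(I-R)x,(I-R)y\rangle.$$
The subspaces $N$ and $R(H)$ are orthogonal both for this inner product and for the cost form. Hence the new $E_N$ commutes with the new cost operator and its spectral projections. So does $E_S=E_N+E_K-E_NE_K$, and therefore $\nu\equiv0$. ∎

It is natural to ask whether the constants in Theorem 2.4 can be improved, and whether the trace norm can be replaced by a smaller Schatten norm $\|\cdot\|_p$. The case $p=\infty$ would involve only the Friedrichs angle. Both answers are negative.

**THEOREM 2.6.**

(i) For each $0<\nu<1/\sqrt2$, the constant $(1-2\nu^2)^{-1}$ in Theorem 2.4(ii) is the least possible, even among finite-dimensional problems with positive definite cost.

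(ii) There is a feasible problem $(\mathcal Q)$ with no optimal solution, in which $Q$ is compact and positive definite and $\nu(t)\le1/\sqrt2$ for all $t>0$.

(iii) There is a feasible problem $(\mathcal Q)$ with no optimal solution, in which $Q$ is compact and positive definite and $\lim_{t\downarrow0}\|\Theta(S,K_t)\|_p=0$ for every $1<p\le\infty$.

In (ii) and (iii), $S=N$ is closed.

**PROOF.** *Step 1: finite blocks.* Let $T$ be a strictly lower triangular $n\times n$ matrix, with corners $C_k=(T_{ij})_{i>k\ge j}$. In $\mathbf R^n\times\mathbf R^n$, let $N_T=\{(v,Tv):v\in\mathbf R^n\}$. We call the pair of $j$-th coordinates *stage* $j$. Let $M_k$ be the span of the stages after $k$, and put $\Theta_k=\Theta(N_T,M_k)$.

Split $v=v_-+v_+$ after the $k$-th coordinate. Since $(v_+,Tv_+)\in N_T\cap M_k$, formula (2.1) gives
$$\Theta_k(v,Tv)=(I-E_{N_T\cap M_k})(0,C_kv_-).\tag{2.3}$$
In particular, $\|\Theta_k\|_p\le\|C_k\|_p$.

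Give stage $j$ the cost weight $\delta^j$, where $0<\delta<1$. The spectral subspaces $K_t$ are then the $M_k$. Let $D=\operatorname{diag}(\delta^j)$ and $z=(q,0)$. The minimizer $x=z+(v,Tv)$ of the cost over $z+N_T$ is determined by
$$(I+D^{-1}T^*DT)v=-q.$$
The non-zero entries of $D^{-1}T^*D$ are of the form $\delta^{i-j}T_{ij}$ with $i>j$. Hence $v\to-q$ as $\delta\to0$. Choosing a unit vector $q$ with $\|Tq\|=\|T\|$, we get
$$\|z\|=1,\qquad\lim_{\delta\to0}\|x-z\|=\sqrt{1+\|T\|^2}. \tag{2.4}$$

*Step 2: joining blocks.* Let $T_1,T_2,\dots$ be such matrices, with $\|T_m\|\to\infty$. By (2.4), we may choose weights and a unit vector $z_m$ in block $m$ so that its minimizer satisfies $\|x_m-z_m\|\ge\|T_m\|$. Multiply the weights of each block by a positive constant, so that all the weights, listed block after block, decrease strictly to zero. This does not change the $x_m$.

Let $H$, $Q$ and $N$ be the direct sums over the blocks, and let $A=I-E_N$. Then $Q$ is compact and positive definite. Each $\Theta(N,K_t)$ is either zero or one of the operators $\Theta_k$ of a single block, extended by zero. The index of that block tends to infinity as $t\downarrow0$.

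Choose $(\epsilon_m)\in\ell^2$ with $\sum\epsilon_m^2\|T_m\|^2=\infty$. Put $z=(\epsilon_mz_m)$ and $b=Az$. An optimal solution must be optimal in each block, and so must equal $(\epsilon_mx_m)$. This sequence is not in $H$, so there is no optimal solution.

*Step 3: proof of (i) and (ii).* Fix $\gamma\ge0$. For small $\lambda>0$, put $a=(1-\lambda^2-2\gamma\lambda)^{1/2}\in(0,1)$, and define $T$ by
$$(Tv)_j=\lambda y_{j-1},\qquad y_j=ay_{j-1}+v_j,\qquad y_0=0.$$
The positive numbers $g^\pm=\lambda(\sqrt{1+\gamma^2}\mp\gamma)$ satisfy
$$g^-=\frac{g^-+\lambda^2}{g^-+\lambda^2+a^2},\qquad g^+=\lambda^2+\frac{a^2g^+}{1+g^+}.$$
The first identity and the Cauchy–Schwarz inequality give $g^-y_j^2\le(g^-+\lambda^2)y_{j-1}^2+v_j^2$. Summing, we see that the first $k$ stages of $\xi=(v,Tv)$ have squared norm at least $g^-y_k^2$.

By (2.3), $\Theta_k\xi$ depends only on $y_k$. Thus $\Theta_k$ has rank at most one, and $\|\Theta_k\xi\|^2=gy_k^2$ for a constant $g\ge0$. To bound $g$, choose $v_j=-ag^+y_{j-1}/(1+g^+)$ for $j>k$. The second identity then gives
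$$v_j^2+\lambda^2y_{j-1}^2=g^+(y_{j-1}^2-y_j^2),\qquad j>k.$$
Summing and using (2.1), we find that $g\le g^+$. For every $\xi\in N_T$ we have $\|\xi\|^2\ge(g^-+g)y_k^2$, again by (2.1). Consequently,
$$\|\Theta_k\|_1^2=\|\Theta_k\|^2\le\frac{g^+}{g^-+g^+}=\frac12\Big(1-\frac{\gamma}{\sqrt{1+\gamma^2}}\Big). \tag{2.5}$$
Testing $T$ on the constant vector shows that
$$\liminf_{n\to\infty}\|T\|\ge\frac\lambda{1-a}=\frac{1+a}{\lambda+2\gamma}. \tag{2.6}$$

For (i), choose $\gamma>0$ with $\gamma/\sqrt{1+\gamma^2}=1-2\nu^2$. Then (2.5) gives $\nu(t)\le\nu$ for all $t$. The right side of (2.6) tends to $1/\gamma$ as $\lambda\to0$. Since $\sqrt{1+\gamma^{-2}}=(1-2\nu^2)^{-1}$, assertion (i) follows from (2.4).

For (ii), take $\gamma=0$. By (2.5), $\|\Theta_k\|_1\le1/\sqrt2$, while (2.6) allows $\|T\|$ to be arbitrarily large. Now apply Step 2.

*Step 4: proof of (iii).* For $m\ge2$, index the coordinates by $0,\dots,2^m-1$. For $i>j$, let $U_{ij}=2^{-l}$, where $l\in\{0,\dots,m-1\}$ is the position of the highest binary digit in which $i$ and $j$ differ. Let $U_{ij}=0$ for $i\le j$.

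The entries belonging to each $l$ sum to $2^{m-1}$. Testing on the constant vector gives $\|U\|\ge m/2$.

A given cut splits at most one dyadic interval of each length, and that interval contributes a constant rectangle to the corner. Hence each corner has rank at most $m$. Also $0\le U_{ij}\le2/(i-j)$ for $i>j$. Hilbert's matrix $(1/(r+s-1))_{r,s\ge1}$ has norm $\pi$ on $\ell^2$ (Hardy, Littlewood and Pólya, 1952), so each corner has norm at most $2\pi$.

Put $T_m=m^{-1}(\log m)U$. Then $\|T_m\|\to\infty$, while the corners of $T_m$ have $p$-norm at most $2\pi m^{1/p-1}\log m$. This tends to zero for every $p>1$. Apply (2.3) and Step 2. ∎

## 3 AN APPLICATION TO DISCOUNTED INFINITE HORIZON PROBLEMS

Consider the staircase problem
$$\min\sum_{j=1}^\infty w_j\langle x_j,Q_jx_j\rangle \tag{$\mathcal S$}$$
subject to
$$A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i\quad(i\ge1),\qquad x=(x_j)\in H=\bigoplus_j\mathbf R^{n_j}.$$
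Here $A_{10}=0$, the sum defining $H$ is a Hilbert sum, and $w_1\ge w_2\ge\dots>0$. The matrices $A_{ij}$ and the symmetric, positive semi-definite matrices $Q_j$ are uniformly bounded. We assume:

**(H)** The positive eigenvalues of the $Q_j$ are bounded away from zero, and $K+N$ is closed, where $K=\bigoplus_j\ker Q_j$.

Under (H), the undiscounted problem is solvable by the Corollary in section 2. That Corollary no longer applies if $w_j\to0$ and infinitely many $Q_j$ are non-zero.

For $x\in N$, call $A_{k+1,k}x_k$ the *state* of $x$ at time $k$. These states form a finite-dimensional space $Y_k$. For $\eta\in Y_k$, define the undiscounted costs of arrival and continuation by
$$f_k^-(\eta)=\inf\sum_{j\le k}\langle x_j,Q_jx_j\rangle,\qquad f_k^+(\eta)=\inf\sum_{j>k}\langle x_j,Q_jx_j\rangle.$$
Both infima are over the $x\in N$ with state $\eta$ at time $k$.

These are positive semi-definite quadratic forms on $Y_k$, so some basis diagonalizes both. Write $f_k^\pm(\eta)=\sum_lf_{kl}^\pm\eta_l^2$ in such a basis, and put
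$$\nu_k=\sum_l\Big(\frac{f_{kl}^+}{f_{kl}^-+f_{kl}^+}\Big)^{1/2},$$
where $0/0$ is read as $0$.

**THEOREM 3.1.** If (H) holds and $\limsup_k\nu_k<1/\sqrt2$, then $(\mathcal S)$ has an optimal solution for every feasible $b$ and every positive non-increasing sequence $(w_j)$.

**PROOF.** If $\inf_jw_j>0$, the Corollary in section 2 applies. Suppose then that $w_j\to0$. By (H),
$$[x,y]=\sum_j\langle x_j,Q_jy_j\rangle+\langle E_Kx,E_Ky\rangle$$
is an equivalent inner product, and we use it for the rest of the proof. The cost operator now multiplies the $L$-component of stage $j$ by $w_j$. Hence, for small $t$, we have $K_t=K+H_{>k}$. Here $H_{>k}$ is the closed span of the stages after $k$, and $k=\max\{j:w_j>t\}$ tends to infinity as $t\downarrow0$. By Theorem 2.4, it suffices to show that $\Theta=\Theta(S,K_t)$ has trace norm at most $\nu_k$.

The operator $\Theta$ vanishes on $K$ and on $S^\perp$, and $S\ominus K=E_L(N)$. Let $\xi=E_Lx$, where $x\in N$ has state $\eta$ at time $k$. Then
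$$\|\xi\|^2\ge f_k^-(\eta)+f_k^+(\eta).$$
Therefore $Z\xi=\big((f_{kl}^-+f_{kl}^+)^{1/2}\eta_l\big)_l$ is a well-defined linear contraction on $E_L(N)$.

If $x'\in N$ has the same state, then $x''=(x_1,\dots,x_k,x'_{k+1},x'_{k+2},\dots)$ belongs to $N$, and $x-x''\in S\cap K_t$. By (2.1),
$$\|\Theta\xi\|^2=\|\Theta E_Lx''\|^2\le\sum_{j>k}\langle x_j',Q_jx_j'\rangle.$$
Taking the infimum over $x'$ gives $\|\Theta\xi\|^2\le f_k^+(\eta)=\|DZ\xi\|^2$, where $D$ is the diagonal matrix whose entries are the summands of $\nu_k$. Thus $\Theta|E_L(N)$ is a contraction composed with $DZ$, and $\|\Theta\|_1\le\operatorname{tr}D=\nu_k$. ∎

**COROLLARY.** Assume (H). Suppose that, for all large $k$, we have $\dim Y_k\le m$ and $f_k^+\le\theta f_k^-$, where $m\ge1$ and $0\le\theta<1/(2m^2-1)$. Then the conclusion of Theorem 3.1 holds.

**PROOF.** For large $k$, $\nu_k\le m\sqrt{\theta/(1+\theta)}<1/\sqrt2$. ∎

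For a scalar state, it is thus enough that continuing from a state be uniformly cheaper than arriving at it. To check this, note that $f_k^-$ is the value of a $k$-period problem, and that any admissible continuation bounds $f_k^+$ from above.

## 4 AN APPLICATION TO REGULATORS AND PRODUCTION PLANNING

Heavy discounting can destabilize an optimal trajectory, and stability results commonly require a discount factor close to one (Postoyan, Buşoniu, Nešić and Daafouz, 2017). Theorem 3.1 identifies problems that need no such restriction.

**EXAMPLE.** Minimize $\sum_jw_j(y_j^2+u_j^2)$ over $y,u\in\ell^2$, subject to
$$y_j=a_jy_{j-1}+u_j-d_j,\qquad y_0=0,$$
where $|a_j|\le1$ and $d\in\ell^2$. Here $K=0$, so (H) holds. The state is $\eta=a_{k+1}y_k$, and hence $f_k^-(\eta)\ge\eta^2$. The continuation $u_j=-a_jy_{j-1}/2$ gives $f_k^+(\eta)\le\frac23\eta^2$. By the last Corollary, an optimal solution exists for every positive non-increasing $(w_j)$.

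Now take $a_j=1$, and let $w_j$ decrease strictly to zero. Then $Q$ is compact and injective, and $N$ is infinite-dimensional. So neither $Q$ nor $E_NQE_N$ has closed range. The subspace $N$ is not invariant under $Q$. Finally, the sum of $N$ and the coordinate subspace $\{u=0\}$ is not closed, because the difference operator on $\ell^2$ does not have closed range. Thus none of the earlier sufficient conditions recalled in section 1 applies.

For $a_j=1$, a direct argument gives a complete answer, even when holding and production costs are unrelated. Let $r_j,s_j\ge0$ be bounded, and consider
$$\min\sum_{j=1}^\infty(r_jy_j^2+s_ju_j^2)\quad\text{subject to}\quad y_j=y_{j-1}+u_j-d_j,\quad y,u\in\ell^2. \tag{$\mathcal R$}$$
We take $y_0=0$, since an initial inventory can be absorbed into $d_1$.

Section 4 of Schochetman, Smith and Tsui (1997) asserts existence in this Hilbert space setting whenever the $s_j$ and the non-zero $r_j$ are bounded away from zero. That assertion needs a further hypothesis. Let $s_j\equiv1$, $r_1=1$, $r_j=0$ for $j\ge2$, and $d=(0,1,0,\dots)$. Producing $1/n$ in each of the periods $2,\dots,n+1$ costs $1/n$, so the infimum is zero. But zero cost forces $y_j=-1$ for all $j\ge2$, which is not square-summable.

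**THEOREM 4.1.** Problem $(\mathcal R)$ has an optimal solution for every $d\in\ell^2$ if and only if there are an integer $\ell$ and a constant $C$ such that every set of $\ell$ consecutive periods contains periods $i<m\le i'$ with
$$s_m\le C\min(r_i,r_{i'}). \tag{4.1}$$

**PROOF.** *Sufficiency.* We may assume that $C\ge1$, and that $m$ in (4.1) minimizes $s$ over $i+1,\dots,i'$. Call such an $m$ a *break*. Add $\epsilon>0$ to every $r_j$ and $s_j$, keeping the same notation. This preserves (4.1) and the breaks. The new problem is coercive, so it has a unique solution, which is a bounded linear function of $d$. We bound this solution uniformly in $\epsilon$.

For $k\ge1$, define the following minima, both subject to $y_k=1$:
$$g_k^-=\min\sum_{l\le k}\big(r_ly_l^2+s_l(y_l-y_{l-1})^2\big),\qquad g_k^+=\min\Big(\sum_{l\ge k}r_ly_l^2+\sum_{l>k}s_l(y_l-y_{l-1})^2\Big).$$
Let $m$ be a break. Applying the Cauchy–Schwarz inequality to $y_m=y_{i'}-\sum_{m<l\le i'}(y_l-y_{l-1})$, we obtain
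$$\frac1{g_m^+}\le\frac1{r_{i'}}+\sum_{m<l\le i'}\frac1{s_l}\le\frac{C+\ell}{s_m}.$$
In the same way, $1/g_{m-1}^-\le(C+\ell)/s_m$.

Let $d$ be a unit demand in period $j$. The optimal triple $(y_{j-1},u_j,-y_j)$ minimizes
$$g_{j-1}^-y_{j-1}^2+s_ju_j^2+g_j^+y_j^2$$
among triples with sum $1$. For $j=1$, the first entry is fixed at $0$ and its term is omitted. Each entry therefore lies in $[0,1]$. The principle of optimality also gives
$$y_m=\frac{s_m}{s_m+g_m^+}\,y_{m-1}\quad(m>j),\qquad y_{m-1}=\frac{s_m}{s_m+g_{m-1}^-}\,y_m\quad(2\le m<j).$$
All these factors lie in $[0,1]$. At a break they are at most $\theta=(C+\ell)/(C+\ell+1)$. Since any $\ell$ consecutive periods contain a break,
$$|y_k|\le\theta^{|k-j|/\ell-1},\qquad k\ge1.$$

By Young's convolution inequality and the constraint, the solution for a general $d$ has norm at most a constant times $\|d\|$, with the constant independent of $\epsilon$. A weak cluster point $x$ as $\epsilon\downarrow0$ is feasible and satisfies $Qx\perp N$ for the original cost. It is therefore optimal.

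*Necessity.* Apply Lemma 2.1 to the feasible point $(y,u)=(0,d)$. We obtain optimal solutions which are linear in $d$ and satisfy $\|y\|\le\kappa\|d\|$ for some $\kappa>0$. Varying $y_i$ shows that
$$s_{i+1}u_{i+1}-s_iu_i=r_iy_i,\qquad i\ge1. \tag{4.2}$$
Choose an integer $n>8\kappa^2$, and put $\ell=6n+1$ and $C=5n\sqrt{3n}\,\kappa$. Suppose that some window of $\ell$ consecutive periods contains no triple satisfying (4.1). Let $i_0$ maximize $r$ on this window. At least one of the following cases occurs.

(a) The window contains $i_0+3n$. Put $q=i_0$ and $e=q+3n$. Then $s_m>Cr_i$ whenever $q<m\le i\le q+3n$.

(b) The window contains $i_0-3n$. Put $q=i_0-3n$ and $e=q+1$. Then $s_m>Cr_i$ whenever $q\le i<m\le q+3n$.

By linearity, there is a unit vector $d$, supported on $\{q+n,q+2n\}$, whose solution has $u_e=0$. Let $q<m\le q+3n$. Summing (4.2) gives $s_mu_m=-\sum_{m\le i<e}r_iy_i$ in case (a), and $s_mu_m=\sum_{e\le i<m}r_iy_i$ in case (b). In both cases,
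$$|u_m|\le\frac{\sqrt{3n}\,\kappa}C=\frac1{5n}.$$

Choose $m_0\in\{q+n,q+2n\}$ with $|d_{m_0}|\ge1/\sqrt2$. For $m_0\le i<m_0+n$,
$$|y_i-y_{i-n}|=\Big|\sum_{i-n<m\le i}u_m-d_{m_0}\Big|\ge\frac1{\sqrt2}-\frac15>\frac12.$$
Thus $y_i^2+y_{i-n}^2\ge1/8$ for $n$ disjoint pairs of indices. This gives $\kappa^2\ge n/8$, a contradiction. ∎

**COROLLARY.** Suppose that the $s_j$ and the non-zero $r_j$ are bounded away from zero. Then $(\mathcal R)$ has an optimal solution for every $d\in\ell^2$ if and only if the runs of consecutive periods with $r_j=0$ have bounded length.

## APPENDIX

Let $X=\bigoplus_{j=1}^nX_j$ and $Y=\bigoplus_{i=1}^nY_i$ be real Hilbert spaces. Let $T=(T_{ij}):X\to Y$ be bounded, with $T_{ij}=0$ for $i\le j$. Its *corners* are $C_k=(T_{ij})_{i>k\ge j}$, with $C_0=0$ and $C_n=0$.

The theorem below implies that $\|T\|\le2\max_k\|C_k\|_1$. For time-invariant systems, this is the classical bound by twice the sum of the Hankel singular values (Enns, 1984; Glover, 1984). For corners of rank one, it corresponds to the weighted Hardy inequality of Muckenhoupt (1972). Related time-varying estimates are given by Sandberg and Rantzer (2004), and matrix-weighted Hardy inequalities are treated in arXiv:2612.22148. Our integration along antidiagonals is modelled on the trace formula for Hankel operators. The second term on the left below is what yields the sharp constant in Theorem 2.4.

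**THEOREM A.1.** If $\|C_k\|_1\le\nu$ for all $k$, then every $v=\sum_jv_j$, with $v_j\in X_j$, satisfies
$$\|Tv\|^2+\sum_j\|Tv_j\|^2\le4\nu^2\|v\|^2.$$

**PROOF.** If $\nu=0$, then $T=0$. Otherwise we may scale so that $\nu=1$. We show that, for every $h=\sum_ih_i\in Y$,
$$\langle Tv,h\rangle\le\|h\|^2+\|v\|^2-\tfrac14\sum_j\|Tv_j\|^2. \tag{A.1}$$
The choice $h=Tv/2$ then proves the theorem.

*Step 1: a scalar kernel.* Put $a_j=\|v_j\|^2$ and $b_i=\|h_i\|^2$. Let $\alpha_j$ and $\beta_i$ be their partial sums, with $\alpha_0=\beta_0=0$. Let $I_j=(\alpha_{j-1},\alpha_j)$ and $J_i=(\beta_{i-1},\beta_i)$. Terms belonging to empty intervals are omitted throughout. The formulas
$$Uf=\sum_j\frac{v_j}{a_j}\int_{I_j}f,\qquad Vg=\sum_i\frac{h_i}{b_i}\int_{J_i}g$$
define contractions $U:L^2(0,\alpha_n)\to X$ and $V:L^2(0,\beta_n)\to Y$. The operator $V^*TU$ has the step kernel
$$\phi(s,t)=\frac{\langle Tv_j,h_i\rangle}{a_jb_i},\qquad s\in I_j,\ t\in J_i,$$
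which we extend by zero to the plane. Hence
$$\langle Tv,h\rangle=\iint\phi\,ds\,dt=\int_0^{\alpha_n+\beta_n}F(c)\,dc,\qquad F(c)=\int\phi(s,c-s)\,ds.$$

*Step 2: each antidiagonal meets one corner.* Join $(0,0)$ to $(\alpha_n,\beta_n)$ by a staircase path. For $k=1,\dots,n$ in turn, it runs along the vertical segment $\{\alpha_{k-1}\}\times J_k$ and then along the horizontal segment $I_k\times\{\beta_k\}$. Let $(s_c,t_c)$ be the point of the path with $s_c+t_c=c$.

Suppose this point lies on one of the two segments with index $k$. If $s\in I_j$, $t\in J_i$, $s>s_c$ and $t<t_c$, then $j\ge k\ge i$, so $\phi(s,t)=0$. Thus $F(c)$ is unchanged when $\phi$ is restricted to the rectangle $(0,s_c)\times(t_c,\beta_n)$.

Let $\Phi_c$ be the operator with this restricted kernel. Its singular value decomposition writes the kernel as a finite sum $\sum_l\sigma_lf_l(s)g_l(t)$, where the $f_l$ and $g_l$ are step functions of unit norm. This identity holds off finitely many horizontal and vertical lines, so it can be integrated along an antidiagonal. By the Cauchy–Schwarz inequality,
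$$F(c)=\sum_l\sigma_l\int f_l(s)g_l(c-s)\,ds\le\|\Phi_c\|_1.$$

On the $k$-th vertical segment, $\Phi_c$ is $C_{k-1}$ composed on both sides with contractions. So $F(c)\le1$ there, and this segment contributes at most $b_k$ to $\int F$.

*Step 3: the horizontal segments.* On the $k$-th horizontal segment, write $s_c=\alpha_{k-1}+\theta a_k$ with $0\le\theta\le1$. Let $Z_\theta=C_kU\chi_{(0,s_c)}$, where $\chi_{(0,s_c)}$ is multiplication by the indicator function. Then $\|\Phi_c\|_1\le\|Z_\theta\|_1$.

Put $\Gamma=Z_1Z_1^*$ and $w=Tv_k/\sqrt{a_k}$. Since $C_kv_k=Tv_k$,
$$Z_\theta Z_\theta^*=\sum_{j<k}\frac{C_kv_j\otimes C_kv_j}{a_j}+\theta\,w\otimes w=\Gamma-(1-\theta)\,w\otimes w.$$
The operator $\Gamma$ has finite rank, and its range contains both $w$ and the range of $Z_\theta$. Also $\operatorname{tr}\Gamma^{1/2}=\|Z_1\|_1\le1$, so that $\Gamma\le I$. Taking negative powers of $\Gamma$ on its range, and writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we obtain
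$$\begin{aligned}
\|Z_\theta\|_1&\le\tfrac12\big(\|\Gamma^{1/4}\|_2^2+\|\Gamma^{-1/4}Z_\theta\|_2^2\big)\\
&=\operatorname{tr}\Gamma^{1/2}-\frac{1-\theta}2\langle w,\Gamma^{-1/2}w\rangle\ \le\ 1-\frac{1-\theta}2\|w\|^2.
\end{aligned}$$
Since $dc=a_k\,d\theta$, this segment contributes at most $a_k-\frac14\|Tv_k\|^2$ to $\int F$. Adding the contributions of all the segments gives (A.1). ∎
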